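\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{thm}{THEOREM}[section]
\newtheorem{cor}{COROLLARY}[section]
\newtheorem{lem}{LEMMA}[section]
\theoremstyle{definition}
\newtheorem{assum}{ASSUMPTION}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sh}{\widehat{\mathbb{S}}}
\newcommand{\refitem}{\par\smallskip\noindent\hangindent=20pt\hangafter=1 }

\begin{document}

\title{A short proof of the null limit of the kernelized Stein discrepancy test in multivariate time series models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Luo, Zhu, Gong and Li (2020) test the error distribution of a time series model by the kernelized Stein discrepancy of the last $n_0$ of $n$ residuals. Their main theorem states that this statistic has the same null limit as if the errors were observed. We derive this limit from one Lipschitz bound and the classical central limit theorem, without expanding the statistic and without the theory of U-statistics. The proof needs fewer moments and derivatives, and it allows $n_0=o(n)$ where the original needs $n_0=o(\sqrt n)$. One correction is unavoidable. As printed, the theorem is false, because its condition on the unobserved initial values is too weak, and we give a Gaussian autoregression as a counterexample. We prove the theorem under a sharp condition on the initial values, and show that the printed assumptions alone give the limit along a set of sample sizes of density one.
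\end{abstract}

\noindent{\it Keywords and phrases}: Estimation effect; Initial values; Kernelized Stein discrepancy; Multivariate time series model; Stein feature map.

\section{Introduction}

Let $\{Y_t\}$ be a stationary time series in $\R^d$ that follows the model
\begin{equation}\label{model}
Y_t=M(I_{t-1};\theta_0)+C^{1/2}(I_{t-1};\theta_0)\eta_t .
\end{equation}
Here $I_t=(Y_t,Y_{t-1},\ldots)$, the functions $M$ and $C$ are known and measurable, $C$ is symmetric and positive definite, and $\theta_0$ is unknown. The errors $\eta_t$ are independent and identically distributed (i.i.d.) with mean zero, identity covariance matrix and density $p$. For a given density $p_0$, the problem is to test
$$H_0:p=p_0\quad\text{against}\quad H_1:p\neq p_0 .$$

For observed data, Liu et al.\ (2016) and Chwialkowski et al.\ (2016) introduced tests based on the kernelized Stein discrepancy (KSD). For i.i.d.\ data with an estimated parameter, de Wet and Randles (1987) studied degenerate U- and V-statistics, and Br\"uck et al.\ (2025) and Huang and Niu (2025) obtained the null limit of the KSD. These results do not cover the residuals of (\ref{model}), which depend on the past of the series and on unobserved initial values.

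For model (\ref{model}), Luo et al.\ (2020) proposed to compute the KSD from the last $n_0=[K_0n^{1-\varepsilon}]$ residuals. Their main result, Theorem 3.1, asserts that for $\varepsilon>1/2$ the null limit is the one for observed errors. Their proof, the only one we know, expands the statistic to second order into three U-statistics and a remainder with many terms. It then uses a law of large numbers for U-statistics of dependent data and the limit theorem for degenerate U-statistics. They leave the case $\varepsilon\le1/2$ open. All our statements about their paper refer to its arXiv version of August 2020.

This paper gives a shorter proof. The statistic is a difference of two squared norms, and we compare the norms \emph{before} squaring them. By the triangle inequality, estimating $\theta_0$ moves each norm by $O_p(\sqrt{n_0/n})$. No double sum has to be estimated, and the argument is the same for every $\varepsilon\in(0,1)$.

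The ingredients are known. The representation of the KSD as a norm is in Liu et al.\ (2016) and Chwialkowski et al.\ (2016). Fern\'andez and Rivera (2022) advocate Hilbert space arguments in place of U-statistic expansions, and Huang and Niu (2025) describe the estimation effect through the feature map used here. Our Lipschitz bound is close to the estimates by which Gorham and Mackey (2017) and Shi and Mackey (2022) control the KSD by a Wasserstein distance; see also the pseudo-Lipschitz bounds of Gorham et al.\ (2020). The truncation that ends the proof is classical (Serfling, 1980, Section 5.5). Our contribution is to show that these tools suffice for time series residuals.

The proof also shows what must be assumed about the initial values, and here the printed theorem needs a correction. There is a Gaussian autoregression that satisfies all of its hypotheses and for which the statistic diverges along a subsequence. So the statement cannot be proved verbatim. We prove it under the weakest possible condition on the mean square size of the truncation errors. Under the printed hypotheses, this gives the limit along a set of sample sizes of density one, and along all sample sizes if, for example, the fourth moments of the truncation errors are non-increasing. The consistency theorem of Luo et al.\ (2020) needs no correction and follows from the same bound.

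We recall the statistic in Section 2, state the results in Section 3, and conclude in Section 4. The proofs are in the Appendices. Those of the null limit and of consistency occupy Appendices A.1--A.2.

\section{KSD-based test statistic}

\subsection{Preliminaries on the KSD}

Write $s_p=\nabla\log p$ for the score of $p$, and $s=(s_1,\ldots,s_d)^\top$ for $s_{p_0}$. Let $k$ be a continuous symmetric kernel that is integrally strictly positive definite, so that $\iint f(x)k(x,x')f(x')\,dx\,dx'>0$ whenever $0<\|f\|_2<\infty$. In particular, $k$ is positive definite. Residuals need not lie in the support of $p$, so we take $s$ and $k$ to be defined on all of $\R^d$. An open convex set containing the errors and the residuals would serve equally well.

We say that $k$ is in the \emph{Stein class} of $p$ if it is twice continuously differentiable and
\begin{equation}\label{stein}
\int\nabla_x\{k(x,y)p(x)\}\,dx=0\quad\text{for every }y.
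\end{equation}
Define
\begin{align*}
u(x,x')={}&s(x)^\top s(x')k(x,x')+s(x)^\top\nabla_{x'}k(x,x')\\
&+s(x')^\top\nabla_xk(x,x')+\operatorname{trace}\nabla_{x,x'}k(x,x').
\end{align*}
For $k$ in the Stein class of $p$, the KSD is $\mathbb{S}(p,p_0)=Eu(\eta_1,\eta_2)$. By Liu et al.\ (2016, Proposition 3.3 and Theorem 3.6), it is strictly positive for $p\ne p_0$, provided that
\begin{equation}\label{ident}
p\text{ and }p_0\text{ are continuous and }\|p(s_{p_0}-s_p)\|_2<\infty .
\end{equation}
We use this fact only under $H_1$.

\subsection{The test statistic}

Let $\theta_0$ be an interior point of a compact set $\Theta\subset\R^q$, and let $\widehat\theta_n$ be an estimator of $\theta_0$. Put
$$g_t(\theta)=C^{-1/2}(I_{t-1};\theta)\{Y_t-M(I_{t-1};\theta)\},$$
so that $g_t(\theta_0)=\eta_t$. Let $\widehat g_t(\theta)$ be the same expression with the unobserved $Y_0,Y_{-1},\ldots$ replaced by given initial values. The residuals are $\widehat\eta_t=\widehat g_t(\widehat\theta_n)$, and the statistic of Luo et al.\ (2020) is
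$$\Sh=\frac1{n_0(n_0-1)}\sum_{i,j\in T_n,\ i\ne j}u(\widehat\eta_i,\widehat\eta_j),\qquad T_n=\{n-n_0+1,\ldots,n\}.$$
Throughout, $n_0\to\infty$ and $n_0/n\to0$. This includes $n_0=[K_0n^{1-\varepsilon}]$ for all $K_0>0$ and $0<\varepsilon<1$. (The restriction $\varepsilon<1$ is implicit in their paper, since otherwise $n_0$ is bounded.)

\section{Asymptotic theory}

\subsection{Technical assumptions}

Denote
$$D_t=\sup_{\theta\in\Theta}\|\nabla_\theta g_t(\theta)\|\quad\text{and}\quad r_t=\sup_{\theta\in\Theta}\|\widehat g_t(\theta)-g_t(\theta)\| .$$

\begin{assum}\label{a1}
$\{Y_t\}$ is strictly stationary, and $ED_t^2<\infty$.
\end{assum}

\begin{assum}\label{a2}
$\widehat\theta_n-\theta_0=O_p(n^{-1/2})$.
\end{assum}

\begin{assum}\label{a3}
The score $s$ is Lipschitz.
\end{assum}

\begin{assum}\label{a4}
The kernel $k$ belongs to the Stein class of $p$ and has bounded partial derivatives of orders zero to four.
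\end{assum}

By the \emph{original assumptions} we mean Assumptions 3.1--3.7 of Luo et al.\ (2020). They consist of the four above, condition (\ref{ident}), the condition
\begin{equation}\label{old}
\sum_{t\ge1}Er_t^4<\infty
\end{equation}
on the truncation errors, and four requirements that we never use. These are ergodicity of $Y_t$, a finite fourth moment of $\eta_t$, a square integrable envelope for the second derivatives of $g_t$, and Lipschitz continuity of the first two derivatives of $s$.

We measure the effect of the initial values by the non-random quantity
\begin{equation}\label{tau}
\tau_n=\frac1{\sqrt{n_0}}\sum_{t\in T_n}\rho_t,\qquad\text{where }\rho_t=(Er_t^2)^{1/2}.
\end{equation}

\subsection{Asymptotics of $\Sh$}

Let $\{\lambda_m\}$ be the eigenvalues of the integral operator with kernel $u$ on $L^2(p_0)$, and let $\{\mathcal Z_m\}$ be i.i.d.\ $N(0,1)$ variables.

\begin{thm}\label{thm1}
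Let $H_0$ and Assumptions \ref{a1}--\ref{a4} hold. Then
\begin{equation}\label{limit}
n_0\Sh\xrightarrow{d}\sum_{m\ge1}\lambda_m(\mathcal Z_m^2-1)
\end{equation}
along every sequence of sample sizes $n\to\infty$ on which $\tau_n\to0$.
\end{thm}

In the setting of Luo et al.\ (2020), this reads as follows.

\begin{cor}\label{cor1}
Let $H_0$ and the original assumptions hold, and let $n_0=[K_0n^{1-\varepsilon}]$.

(i) If $\varepsilon>1/2$, then (\ref{limit}) holds along a set of sample sizes of density one.

(ii) If $\varepsilon>1/2$ and $\rho_t=O(t^{-1/4})$, then (\ref{limit}) holds along all $n$. This rate is automatic when the terms of (\ref{old}) are eventually non-increasing.

(iii) If $\sum_t\rho_t^2<\infty$, then (\ref{limit}) holds along all $n$, for every $\varepsilon\in(0,1)$.
\end{cor}

Part (iii) covers models with finitely many lags and models in which $\rho_t$ decays geometrically. It also applies if (\ref{old}) is read as a sum of $L^4$ norms, $\sum_t(Er_t^4)^{1/4}<\infty$. In these cases it settles the range $0<\varepsilon\le1/2$ that was left open.

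The next result contains Theorem 3.2 of Luo et al.\ (2020).

\begin{thm}\label{thm2}
If Assumptions \ref{a1}--\ref{a4} hold and $\rho_t\to0$, then $\Sh\to\mathbb{S}(p,p_0)$ in probability. In particular, under $H_1$ and the original assumptions, $P(n_0\Sh>c)\to1$ for every $c>0$.
\end{thm}

\subsection{The effect of initial values}

The last theorem shows that the exceptional sample sizes in Corollary \ref{cor1}(i) can occur, and that the condition $\tau_n\to0$ is sharp. It is not used in the proofs of the results above.

\begin{thm}\label{thm3}
Let $d=1$, let $p=p_0$ be the $N(0,1)$ density, let $k(x,x')=e^{-(x-x')^2/2}$, and let all initial values be zero.

(i) For $n_0=[n^{1/3}]$, that is, for $\varepsilon=2/3$, there is a linear AR($\infty$) model that satisfies all the original assumptions and in which $n_0\Sh\to\infty$ in probability along $n=512^m$.

(ii) For every sequence $c_t\ge0$ tending to zero, there is a model satisfying Assumptions \ref{a1}--\ref{a4}, with $\rho_t=c_t$, in which (\ref{limit}) holds only if $\tau_n\to0$.
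\end{thm}

Part (i) contradicts Theorem 3.1 of Luo et al.\ (2020) as printed. The proof of their Lemma A.2 omits the remainder $R^{(2)}_{ij}$ as being similar to $R^{(1)}_{ij}$. However, $R^{(2)}_{ij}$ contains a first order term in the truncation error, which (\ref{old}) does not control.

\section{Concluding remarks}

The null limit and the consistency of the residual KSD test both follow from one estimate: replacing errors by residuals moves the two norms that make up the statistic by $O_p(\tau_n+\sqrt{n_0/n})$. The first term is the cost of the initial values, and the second is the cost of estimation. Like the theorems of Luo et al.\ (2020), ours concern a fixed kernel and do not give the null limit for $n_0=n$, where the second term no longer tends to zero.

\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{subsection}{0}
\setcounter{lem}{0}
\section*{Appendices}

Below, $K$ denotes a finite constant that may differ between occurrences.

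\subsection{The representation of $\Sh$}

Let $\HH$ be the reproducing kernel Hilbert space of $k$, and let $\phi_0(x)=k(x,\cdot)$. Thus $\langle f,\phi_0(x)\rangle=f(x)$ for $f\in\HH$. We use the following standard fact (Steinwart and Christmann, 2008, Lemmas 4.33 and 4.34). If $k$ is twice continuously differentiable, then $\HH$ is separable, the derivatives $\phi_i=\partial\phi_0/\partial x_i$ exist in $\HH$ and are continuous, and
$$\langle\phi_i(x),\phi_i(x')\rangle=\partial_{x_i}\partial_{x_i'}k(x,x'),\qquad 1\le i\le d.$$

The Stein feature map is
$$\xi(x)=\big(s_i(x)\phi_0(x)+\phi_i(x)\big)_{i=1}^d\in\HH^d .$$
Since $\langle\phi_i(x),\phi_0(x')\rangle=\partial_{x_i}k(x,x')$, multiplying out gives $u(x,x')=\langle\xi(x),\xi(x')\rangle$. Define
$$A_n=\frac1{\sqrt{n_0}}\sum_{t\in T_n}\xi(\eta_t),\qquad B_n=\Big(\frac1{n_0}\sum_{t\in T_n}\|\xi(\eta_t)\|^2\Big)^{1/2},$$
and define $\widehat A_n$ and $\widehat B_n$ in the same way from the residuals. Then
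\begin{equation}\label{rep}
(n_0-1)\Sh=\|\widehat A_n\|^2-\widehat B_n^2 .
\end{equation}

\subsection{Proofs of Theorems \ref{thm1}--\ref{thm2}}

Both theorems rest on the following two lemmas.

\begin{lem}\label{lem1}
Under Assumptions \ref{a3}--\ref{a4}, for all $x$ and $y$,
$$\|\xi(x)\|\le K(1+\|x\|)\quad\text{and}\quad\|\xi(y)-\xi(x)\|\le K(1+\|x\|)\|y-x\| .$$
\end{lem}

\begin{lem}\label{lem2}
Under Assumptions \ref{a1}--\ref{a4},
$$\|\widehat A_n-A_n\|+|\widehat B_n-B_n|=O_p\big(\tau_n+\sqrt{n_0/n}\big).$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem1}}.
Fix $0\le i\le d$ and let $\kappa(x,x')=\langle\phi_i(x),\phi_i(x')\rangle$. By Assumption \ref{a4}, $\kappa$ is bounded, and its gradient $\nabla_1\kappa$ in the first argument is Lipschitz. Hence $\phi_i$ is bounded and, with $h=y-x$,
$$\|\phi_i(y)-\phi_i(x)\|^2=\int_0^1h^\top\{\nabla_1\kappa(x+vh,y)-\nabla_1\kappa(x+vh,x)\}\,dv\le K\|h\|^2 .$$
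Since $s$ is Lipschitz, $\|s(x)\|\le K(1+\|x\|)$, which gives the first claim. The second follows because the $i$th component of $\xi(y)-\xi(x)$ is
$$\{s_i(y)-s_i(x)\}\phi_0(y)+s_i(x)\{\phi_0(y)-\phi_0(x)\}+\{\phi_i(y)-\phi_i(x)\}.\eqno\qedsymbol$$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem2}}.
By the triangle inequality, and because an $\ell^2$ norm is at most the $\ell^1$ norm, each of the two differences is bounded by
$$\Delta_n=\frac1{\sqrt{n_0}}\sum_{t\in T_n}\|\xi(\widehat\eta_t)-\xi(\eta_t)\| .$$
With probability tending to one, $\widehat\theta_n$ lies in a ball around $\theta_0$ contained in $\Theta$. On this event, the mean value inequality gives $\|\widehat\eta_t-\eta_t\|\le r_t+D_t\|\widehat\theta_n-\theta_0\|$. By Lemma \ref{lem1},
$$\Delta_n\le\frac K{\sqrt{n_0}}\sum_{t\in T_n}(1+\|\eta_t\|)r_t+\|\widehat\theta_n-\theta_0\|\cdot\frac K{\sqrt{n_0}}\sum_{t\in T_n}(1+\|\eta_t\|)D_t .$$
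Since $E\|\eta_t\|^2=d$, the Cauchy--Schwarz inequality shows that the two normalized sums have means at most $K\tau_n$ and $K\sqrt{n_0}$. Markov's inequality and Assumption \ref{a2} give the claim. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}}.
The vectors $\xi(\eta_t)$ are i.i.d., and they are square integrable by Lemma \ref{lem1}. Under $H_0$ they are centered, because the value of the function $E\xi(\eta_1)$ at $y$ is the integral in (\ref{stein}).

Define $J:\HH^d\to L^2(p_0)$ by $(Jf)(x)=\langle f,\xi(x)\rangle$. The covariance operator of $\xi(\eta_1)$ is $J^*J$, and the integral operator with kernel $u$ is $JJ^*$. So they have the same nonzero eigenvalues, with multiplicities, and $\sum_m\lambda_m=E\|\xi(\eta_1)\|^2<\infty$. By the law of large numbers, $B_n^2\to\sum_m\lambda_m$ in probability.

Zero eigenvalues do not affect (\ref{limit}), so we may take an orthonormal basis $\{e_m\}$ of $\HH^d$ with $J^*Je_m=\lambda_me_m$. Then $\|A_n\|^2=\sum_m\langle A_n,e_m\rangle^2$. By the central limit theorem in $\R^L$, the sum of the first $L$ terms converges in distribution to $\sum_{m\le L}\lambda_m\mathcal Z_m^2$. The sum of the others has mean $\sum_{m>L}\lambda_m$ for every $n$. Letting $L\to\infty$, we obtain
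$$\|A_n\|^2\xrightarrow{d}\sum_m\lambda_m\mathcal Z_m^2 .$$
When $\tau_n\to0$, Lemma \ref{lem2} shows that $\|\widehat A_n\|$ and $\widehat B_n$ have the same limits as $\|A_n\|$ and $B_n$. Now (\ref{limit}) follows from (\ref{rep}) and Slutsky's theorem. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}}.
Let $\mu=E\xi(\eta_1)$, so that $\|\mu\|^2=\mathbb{S}(p,p_0)$. We have $E\|n_0^{-1/2}A_n-\mu\|^2\le K/n_0$ and $EB_n^2\le K$. Since $\rho_t\to0$, the bound in Lemma \ref{lem2} is $o_p(\sqrt{n_0})$. Dividing (\ref{rep}) by $n_0-1$ gives $\Sh\to\|\mu\|^2$ in probability. The last claim follows because (\ref{old}) implies $\rho_t\to0$, and (\ref{ident}) implies $\mathbb{S}(p,p_0)>0$ under $H_1$. \qed

\subsection{Proof of Corollary \ref{cor1}}

In each case we check that $\tau_n\to0$. Note that $\rho_t^4\le Er_t^4$.

(i) H\"older's inequality gives $\tau_n^4\le n_0\sum_{t\in T_n}\rho_t^4$. Each $t$ lies in at most $K_0N^{1-\varepsilon}$ of the sets $T_n$ with $n\le N$. So (\ref{old}) gives $\sum_{n\le N}\tau_n^4\le KN^{2-2\varepsilon}$. Hence at most $KN^{3/2-\varepsilon}=o(N)$ of the integers $n\le N$ have $\tau_n^4>n^{1/2-\varepsilon}$, and $\tau_n\to0$ along the others.

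(ii) Here $\tau_n\le K\sqrt{n_0}\,n^{-1/4}\to0$. The terms of a convergent series are $O(1/t)$ if they are eventually non-increasing, which proves the second statement.

(iii) Here $\tau_n^2\le\sum_{t>n-n_0}\rho_t^2\to0$. \qed

\subsection{Proof of Theorem \ref{thm3}}

In both examples, $C=1$, $\theta_0=1$, $\Theta=[0,2]$, and $\widehat\theta_n$ is the point of $\Theta$ nearest to the sample mean. We first find the effect of a small drift in the residuals.

\begin{lem}\label{lem3}
In the setting of Theorem \ref{thm3}, let Assumption \ref{a2} hold, and suppose that
$$\widehat\eta_t=\eta_t+c_t+V_t-(\widehat\theta_n-\theta_0),$$
where the constants $c_t\ge0$ tend to zero and $n_0\max_{t\in T_n}EV_t^2\to0$. Then $\widehat B_n=B_n+o_p(1)$ and $\widehat A_n=A_n+b_n+o_p(1)$, where $b_n\in\HH$ is non-random and, for large $n$,
$$\|b_n\|\ge\frac1{2\sqrt{n_0}}\sum_{t\in T_n}c_t .$$
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem3}}.
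Repeat the proof of Lemma \ref{lem2} with $\eta_t+c_t$, $|V_t|$ and $1$ in place of $\eta_t$, $r_t$ and $D_t$. It shows that replacing $\widehat\eta_t$ by $\eta_t+c_t$ changes $\widehat A_n$ and $\widehat B_n$ by $o_p(1)$. The differences $\xi(\eta_t+c_t)-\xi(\eta_t)$ are independent, and by Lemma \ref{lem1} their second moments are at most $Kc_t^2\to0$. Chebyshev's inequality therefore gives both approximations, with $b_n=n_0^{-1/2}\sum_{t\in T_n}E\xi(\eta_t+c_t)$.

The vector $\phi_0(0)$ has norm one, and $\langle\xi(x),\phi_0(0)\rangle=-2xe^{-x^2/2}$. A Gaussian integral gives
$$E\langle\xi(\eta_t+c_t),\phi_0(0)\rangle=-2^{-1/2}c_te^{-c_t^2/4},$$
which is at most $-c_t/2$ for large $t$. This proves the lower bound. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}(i)}.
With $x_+=\max(x,0)$, define for $t,j\ge1$
$$c_t=\sum_{m\ge3}2^{-m}\big(1-8^{-m}|t-512^m|\big)_+,\qquad a_j=c_j-c_{j+1}.$$
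The sequence $c_t$ consists of disjoint triangular bumps. The $m$th bump has height $2^{-m}$ and produces $2\cdot8^m$ coefficients $a_j$ of modulus $16^{-m}$, all with $j<2\cdot512^m$. Therefore
$$\sum_{j\ge1}|a_j|=\frac12,\qquad\sum_{j\ge t}a_j=c_t,\qquad c_1=0,\qquad\sum_{t\ge1}c_t^4<\infty,$$
and, since $32=512^{5/9}$,
$$\sum_{j\ge t}a_j^2\le\sum_{m:\ 2\cdot512^m>t}2\cdot32^{-m}\le Kt^{-5/9}.$$

Consider the model $Y_t=\theta_0+\sum_{j\ge1}a_jY_{t-j}+\eta_t$. The geometric series gives $(1-\sum_ja_jz^j)^{-1}=\sum_{j\ge0}\psi_jz^j$ with $\sum_j|\psi_j|\le2$. As $\sum_ja_j=0$, the model has the stationary and ergodic Gaussian solution $Y_t=1+\sum_j\psi_j\eta_{t-j}$. By Young's convolution inequality,
\begin{equation}\label{var}
\operatorname{var}\Big(\sum_jw_jY_j\Big)\le4\sum_jw_j^2
\end{equation}
for all absolutely summable weights $w_j$. In particular, Assumption \ref{a2} holds.

With zero initial values,
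$$\widehat g_t(\theta)-g_t(\theta)=\sum_{j\ge t}a_jY_{t-j}=c_t+V_t,\qquad V_t=\sum_{j\ge t}a_j(Y_{t-j}-1).$$
The variable $V_t$ is centered Gaussian, and $EV_t^2\le Kt^{-5/9}$ by (\ref{var}). Thus $Er_t^4\le K(c_t^4+t^{-10/9})$, and (\ref{old}) holds. The remaining original assumptions hold because $\nabla_\theta g_t=-1$, $s(x)=-x$, and the errors and the kernel are Gaussian.

Since $n_0\max_{t\in T_n}EV_t^2=O(n^{1/3-5/9})\to0$, Lemma \ref{lem3} applies. For $n=512^m$ we have $n_0=8^m$ and $\sum_{t\in T_n}c_t\ge2^{-m}8^m/2$. Hence $\|b_n\|\ge2^{m/2}/4$ for large $m$. As $\|A_n\|$ and $B_n$ are $O_p(1)$, (\ref{rep}) shows that $n_0\Sh\to\infty$ in probability along this subsequence. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm3}(ii)}.
Let $M(I_{t-1};\theta)=\theta-c_\ell$, where $\ell=\inf\{j\ge1:Y_{t-j}=0\}$ and $c_\infty=0$. Almost surely the series $Y_t=1+\eta_t$ never vanishes, so it solves (\ref{model}). Assumptions \ref{a1}--\ref{a4} clearly hold. With zero initial values, $\ell$ becomes $t$. Hence $\widehat g_t-g_t=c_t=\rho_t$, and Lemma \ref{lem3} applies with $V_t=0$ and $\|b_n\|\ge\tau_n/2$.

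Suppose that (\ref{limit}) holds. By (\ref{rep}) and Lemma \ref{lem3}, $\|A_n+b_n\|^2$ converges in distribution to $\sum_m\lambda_m\mathcal Z_m^2$. Since $\|A_n\|=O_p(1)$, the sequence $b_n$ is bounded. Expanding the fourth power gives $E\|A_n\|^4\le3E\|\xi(\eta_1)\|^4<\infty$, so $\|A_n+b_n\|^2$ is uniformly integrable. Its mean $\sum_m\lambda_m+\|b_n\|^2$ must then tend to $\sum_m\lambda_m$. Thus $b_n\to0$, and so $\tau_n\to0$. \qed

\begin{center}
{\large\textbf{REFERENCES}}
\end{center}

\refitem Br\"uck, F., Reimoser, V. and Baier, F. (2025). Composite goodness-of-fit test with the kernel Stein discrepancy and a bootstrap for degenerate U-statistics with estimated parameters. arXiv:2510.22792.

\refitem Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. In {\it International Conference on Machine Learning}, 2606--2615.

\refitem de Wet, T. and Randles, R. H. (1987). On the effect of substituting parameter estimators in limiting $\chi^2$ U and V statistics. {\it Annals of Statistics} {\bf 15}, 398--412.

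\refitem Fern\'andez, T. and Rivera, N. (2022). A general framework for the analysis of kernel-based tests. arXiv:2209.00124.

\refitem Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. arXiv:1703.01717.

\refitem Gorham, J., Raj, A. and Mackey, L. (2020). Stochastic Stein discrepancies. arXiv:2007.02857.

\refitem Huang, Z. and Niu, Z. (2025). Computationally efficient goodness-of-fit tests through kernelized Stein discrepancy. arXiv:2512.20007.

\refitem Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. In {\it International Conference on Machine Learning}, 276--284.

\refitem Luo, D., Zhu, K., Gong, H. and Li, D. (2020). Testing error distribution by kernelized Stein discrepancy in multivariate time series models. arXiv:2008.00747.

\refitem Serfling, R. J. (1980). {\it Approximation Theorems of Mathematical Statistics}. Wiley, New York.

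\refitem Shi, J. and Mackey, L. (2022). A finite-particle convergence rate for Stein variational gradient descent. arXiv:2211.09721.

\refitem Steinwart, I. and Christmann, A. (2008). {\it Support Vector Machines}. Springer, New York.

\end{document}
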